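\documentclass{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\let\eps=\varepsilon
\let\ls=\leqslant
\let\gs=\geqslant
\def\pr{\mathbf{P}}
\def\E{\mathbf{E}}
\def\ee{\mathbf{e}}
\def\OO{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}

\title{The optimal almost sure rate of convergence for estimates of the Hurst index in a stochastic differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A stochastic differential equation with unknown coefficients is driven by fractional Brownian motion with Hurst index $H>1/2$. Its solution is observed on the uniform partition of a fixed interval into $n$ parts. We construct an estimate of $H$ whose error is almost surely $\OO\big(n^{-1/2}(\ln n)^{1/(4H+2)}(\ln\ln n)^{H/(2H+1)}\big)$, with an explicit constant. For a nonvanishing diffusion coefficient, no sequence of estimates improves the rate or the constant, except on a Lebesgue null set of parameters.
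\end{abstract}

\maketitle

\section{Introduction}

Let $X$ solve the equation
\begin{equation}\label{sde}
X_t=\xi+\int_0^t f(X_s)\,ds+\int_0^t g(X_s)\,dB^H_s,\qquad t\in[0,T].
\end{equation}
Here $B^H$ is a fractional Brownian motion (fBm), $1/2<H<1$, and the last integral is a pathwise Riemann--Stieltjes integral. Throughout, $f$ is Lipschitz, and $g'$ is bounded and H\"older of order $\alpha\in(\frac1H-1,1]$. These conditions give a unique continuous solution with bounded $p$-variation for all $p>1/H$ (see \cite{ly} and the references in \cite{km}). The coefficients are unknown, and the $n$th estimate of $H$ may use only the values $X_{iT/n}$, $0\ls i\ls n$.

Kubilius and Mishura \cite{km} estimated $H$ by a ratio of two quadratic variations. Their main theorem states the almost sure rate $\OO(n^{-1/4}(\ln n)^{1/4+\beta})$, $\beta>0$, provided that $\int_0^Tg^2(X_t)\,dt\gs c_0>0$. Kubilius, Skorniakov and Ralchenko \cite{ksr} continued the study of this rate for second-order variations. Central limit theorems can be found in \cite{bl,gist,ks}, and almost sure results in pathwise settings in \cite{cd,ln}.

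If the scale of the noise is unknown, the best rate in distribution is $n^{-1/2}$ (Brouste and Fukasawa \cite{bf}). Concentration inequalities such as \cite[Lemma 3.1]{ks} lead to almost sure bounds of order $(n^{-1}\ln n)^{1/2}$. We know of no smaller published bound along all $n$, even for $X=\sigma B^H$ with unknown $\sigma$. Along the nested dyadic partitions, Han and Schied \cite{hs} obtained the order $(n^{-1}\ln\ln n)^{1/2}$ for fBm with drift.

Our aim is to find the best possible almost sure rate along all $n$, together with its constant. Put
\begin{align}
r_n(H)&=n^{-1/2}(\ln n)^{\frac1{4H+2}}(\ln\ln n)^{\frac H{2H+1}},\label{rate}\\
K(H)&=\bigg[\frac{2H+1}{4H}\Big(\frac{2H+1}{\pi}\sin\frac{\pi}{2H+1}\Big)^3\big(8H\zeta(2H+1)\big)^{\frac1{2H+1}}\bigg]^{1/2},\label{const}
\end{align}
where $\zeta$ is the Riemann zeta function. Let $\mu=T^{-1}\int_0^T\mathbf 1_{\{g(X_t)\ne0\}}\,dt$. Theorem \ref{main} gives an estimate $\widehat H_n$, built without knowledge of $H$, $f$ or $g$, such that
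\[
\limsup_{n\to\infty}\frac{|\widehat H_n-H|}{r_n(H)}\ls\frac{K(H)}{\sqrt\mu}\qquad\text{a.s. on }\{\mu>0\}.
\]
The assumption of \cite{km} implies $\mu>0$, and $r_n(H)=o(n^{-1/2}\ln^{1/4}n)$. Theorem \ref{lower} is the converse. If $g$ has no zeros and contains an unknown constant factor, then the upper limit is at least $K(H)$ for \emph{every} sequence of estimates and almost all parameters. In particular, the rate $(n^{-1}\ln\ln n)^{1/2}$ cannot hold along all $n$.

Informally, the exponents arise as follows. An estimate based on the lowest $\eps n$ frequencies of the sample makes two errors. The first comes from the Fourier coefficients of the path. It changes slowly with $n$ and has size $(\ln\ln n/(\eps n))^{1/2}$. The second comes from aliasing. It is renewed with each $n$ and has size $\eps^H(\ln n/n)^{1/2}$. Balancing the two gives \eqref{rate}.

Several of the tools are borrowed. The estimate is a one-step, weighted relative of the local Whittle estimate \cite{rob}. Normalization by local quadratic variations appears in \cite{ks}. The comparison of fBm with a random Fourier series is due to Picard \cite{pic}. The lower bound uses the truncated second moment method for mixtures \cite{is}. For nested samples, lower bounds of iterated logarithm type go back to Farrell \cite{far}; see also \cite{dh}.

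Section 2 collects the preliminaries: subsection 2.1 introduces a periodic model of fBm, subsection 2.2 gives the inequalities that we need, and subsection 2.3 constructs a filter. Section 3 establishes the rate of convergence of weighted second-order covariations, first for fBm and then for the solution. The estimate and the main theorem are in Section 4. Section 5 proves optimality.

\section{Preliminaries}

By self-similarity we take $T=1$. We write $\nu=2H+1$, $\ell_1=\ln n$, $\ell_2=\ln\ln n$, $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$ and
\[
\Delta_iX=X_{(i+1)/n}-2X_{i/n}+X_{(i-1)/n},\qquad 1\ls i\ls n-1.
\]
The integer $n$ is always large. Constants $C$, including those in exponents, may change from line to line. In almost sure statements the constant implied by $\OO$ may be random.

\subsection{A periodic model of fractional Brownian motion}

Let $z_1,z_2,\dots$ be independent circular complex Gaussian variables with $\E|z_k|^2=1$, and put $z_{-k}=\bar z_k$. For $L>1$ and $\theta=(H,\tau)\in\Theta=(\frac12,1)\times\mathbb R$, let $P_\theta$ be the law in $C[0,1]$ of the a.s. absolutely convergent series
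\begin{equation}\label{Y}
Y_t=e^{\tau/2}\sum_{k\ne0}|k|^{-\nu/2}z_k\big(\ee(kt/L)-1\big).
\end{equation}
Define $c_H$ by $|t|^{2H}=c_H\int_{\mathbb R}|\ee(xt)-1|^2|x|^{-\nu}dx$. The next fact is essentially contained in \cite{pic}. We include a short proof.

\begin{lem}\label{equiv}
If $e^\tau=\sigma^2c_HL^{2H}$, then $P_\theta$ is equivalent to the law of $\sigma B^H$ in $C[0,1]$.
\end{lem}

\begin{proof}
Let $\sigma=1$. Take a smooth even function $\phi$ equal to $c_H|x|^{-\nu}$ for $|x|\gs1/L$. The derivatives of $x^p\phi(x)$ of order at least $p$ are integrable. Hence the Fourier transform $\hat\phi$ is smooth outside the origin and decreases rapidly with all its derivatives. Poisson summation gives
\[
\E Y_t^2=2\sum_{p\in\mathbb Z}\big(\hat\phi(pL)-\hat\phi(t+pL)\big),
\]
while $|t|^{2H}-2(\hat\phi(0)-\hat\phi(t))$ is smooth on $\mathbb R$. So on $[-1,1]$ the difference $\E Y_t^2-|t|^{2H}$ agrees with an even function $\varphi\in C_c^\infty(\mathbb R)$. Since $\varphi(0)=0$, we have $\varphi(t)=-\frac12\int|\ee(xt)-1|^2\hat\varphi(x)\,dx$.

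Let $U^+$ and $U^-$ be centred Gaussian processes with stationary increments, vanishing at $0$, whose spectral densities are the positive and negative parts of $-\hat\varphi/2$. Take them independent of $Y$ and $B^H$. Their paths are smooth, and $Y+U^-$ and $B^H+U^+$ have the same law on $[0,1]$.

A smooth function on $[0,1]$ extends both to a compactly supported smooth function and to a smooth $L$-periodic one. If it vanishes at $0$, it therefore belongs to the Cameron--Martin spaces of both $B^H$ and $Y$ on $[0,1]$. Conditioning on $U^\pm$ shows that adding these processes does not change the null sets.
\end{proof}

Suppose that $M=Ln$ is an integer. Then
\begin{equation}\label{alias}
Y_{i/n}=e^{\tau/2}\sum_{k=1}^{M-1}y_k\big(\ee(ki/M)-1\big),\qquad y_k=\sum_{p\in\mathbb Z}|k+pM|^{-\nu/2}z_{k+pM}.
\end{equation}
We have $y_{M-k}=\bar y_k$. The variables $y_k$, $1\ls k\ls M/2$, are independent. They are circular, except for the real variable $y_{M/2}$ when $M$ is even. Their variances are $k^{-\nu}(1+\varkappa(k/M))$, where
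\begin{equation}\label{kappa}
\varkappa(\lambda)=\lambda^\nu\sum_{p\ne0}|\lambda+p|^{-\nu}=2\zeta(\nu)\lambda^\nu\big(1+\OO(\lambda)\big),\qquad0<\lambda\ls\tfrac12.
\end{equation}

\subsection{Some inequalities}

A centred Gaussian quadratic form can be written as $S=\sum\lambda_i(\xi_i^2-1)$ with independent standard normal $\xi_i$. Its operator norm is $\|S\|_*=\max|\lambda_i|$. For $2|t|\|S\|_*<1$ we have $\ln\E e^{tS}\ls t^2\sum\lambda_i^2/(1-2|t|\|S\|_*)$. As in \cite[Lemma 1]{lm}, this gives
\begin{equation}\label{tail}
\pr\big(|S|>(2x\,\E S^2)^{1/2}+2x\|S\|_*\big)\ls2e^{-x},\qquad x>0.
\end{equation}

Let $\|W\|_\gamma$ be the sum of the supremum norm and the $\gamma$-H\"older seminorm of $W$. For a $2$-periodic function $W(t)=\sum_l\widehat W_l\,\ee(lt/2)$ and $\frac12<\gamma<1$, the proof of Bernstein's theorem \cite[Ch.~VI, \S3]{zyg} gives
\begin{equation}\label{bern}
\sum_{|l|>D}|\widehat W_l|\ls C\|W\|_\gamma D^{1/2-\gamma},\qquad D\gs1.
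\end{equation}

The following lemma is needed only in Section 5.

\begin{lem}\label{mix}
Fix $c\in(0,1)$ and let $k\to\infty$. Let $G_1,\dots,G_k$ be real symmetric matrices of the same size, which may depend on $k$. Suppose that
\[
\tr G_iG_{i'}=0\ \ (i\ne i'),\qquad\tfrac14\tr G_i^2\ls c\ln k,\qquad\max_i\|G_i\|\ln k\to0.
\]
Then the total variation distance between $k^{-1}\sum_i\mathcal N(0,I+G_i)$ and $\mathcal N(0,I)$ tends to zero.
\end{lem}

\begin{proof}
Let $\Lambda_i$ be the density of $\mathcal N(0,I+G_i)$ with respect to $\mathcal N(0,I)$, and let $\E$ refer to the latter measure. Under $\mathcal N(0,I+G_i)$, the variable $\ln\Lambda_i$ is distributed as $\frac12\sum_a(\lambda_a\xi_a^2-\ln(1+\lambda_a))$, where $\lambda_a$ are the eigenvalues of $G_i$. Its mean is at most $(c+o(1))\ln k$, and its variance is at most $2\ln k$. By Chebyshev's inequality, $\Lambda_i'=\Lambda_i\mathbf 1\{\Lambda_i\ls k^{(1+c)/2}\}$ satisfies $\E\Lambda_i'\to1$ uniformly in $i$.

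For $i\ne i'$, Gaussian integration and the expansion of the logarithm give
\[
\E\Lambda_i\Lambda_{i'}=\det(I-G_iG_{i'})^{-1/2}=\exp\big(\OO(\|G_i\|^2\tr G_{i'}^2)\big)=1+o(1).
\]
Thus $\Lambda'=k^{-1}\sum\Lambda_i'$ satisfies $\E\Lambda'\to1$ and $\E\Lambda'^2\ls k^{(c-1)/2}+1+o(1)$. Hence $\Lambda'\to1$ in $L^2$, and $k^{-1}\sum\Lambda_i\to1$ in $L^1$.
\end{proof}

\subsection{The filter}

Put $\phi_0=\pi/\nu$ and
\[
b=-\phi_0\cot\phi_0,\qquad J=\Big(\frac{\phi_0}{\sin\phi_0}\Big)^3,\qquad\psi(x)=\frac{b-\ln x}{1+x^\nu}.
\]
With all integrals over $(0,\infty)$, we have
\begin{equation}\label{ids}
\int\psi=0,\quad-\int\psi\ln x=J,\quad\int x^\nu\psi^2=\frac J\nu,\quad\int\psi^2=\frac{(\nu-1)J}\nu.
\end{equation}
To see this, differentiate the logarithm of $\int x^{s-1}(1+x^\nu)^{-1}dx=\phi_0/\sin(\phi_0s)$ twice at $s=1$. This gives $\int\psi=0$ and $\int(1+x^\nu)\psi^2=\int(b-\ln x)\psi=J$. Integration by parts gives $\nu\int x^\nu\psi^2=\int(b-\ln x-2)\psi=J$, and \eqref{ids} follows.

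For a trial value $h\in[\frac12,1]$ of the index, let
\[
\eps_n(h)=\bigg(\frac{\ln\ln n}{8h\,\zeta(2h+1)\ln n}\bigg)^{1/(2h+1)}.
\]
The numbers $\eps_n=\eps_n(H)$ and $\delta_n=K(H)r_n(H)$ satisfy
\begin{equation}\label{balance}
4\zeta(\nu)\eps_n^\nu\,\ell_1=\frac{\ell_2}{\nu-1},\qquad\delta_n^2=\frac{\nu\,\ell_2}{2(\nu-1)J\,n\eps_n}.
\end{equation}

We keep the tuning parameters constant on long blocks of values of $n$. Let $N_j=\exp(j/\ln j)$, $j\gs3$, and define $j=j(n)$ by $N_j\ls n<N_{j+1}$. Then $N_j\sim n$, $\ln j\sim\ell_2$ and $\ell_1\ls j\ls\ell_1^2$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\ls\chi\ls1=\chi(0)$, and set
\[
u=\ln\ln j,\qquad m=N_j\eps_{N_j}(h),\qquad\psi_{j,h}(x)=\frac{b_{j,h}-\ln x}{1+x^{2h+1}}\,\chi\Big(\frac{\ln x}u\Big).
\]
Here $b_{j,h}\in[-u,u]$ is determined by $\int\psi_{j,h}=0$. By dominated convergence, $b_{j,H}\to b$, and the four integrals in \eqref{ids}, computed for $\psi_{j,H}$, converge to the values given there.

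Let
\[
F_h(\lambda)=C_h\sin^4(\pi\lambda)\sum_{p\in\mathbb Z}|\lambda+p|^{-2h-1},\qquad\rho_h(s)=\int_{-1/2}^{1/2}F_h(\lambda)\ee(s\lambda)\,d\lambda,
\]
with $C_h$ chosen so that $\rho_h(0)=1$. The function $F_h$ is Lipschitz and vanishes at $0$. The first two derivatives of $\rho_h(s)$ in $h$ are bounded uniformly in $h$ and $s$. By the spectral representation, the sequence $n^H\Delta_iB^H$ has variance $4-4^H$ and correlation function $\rho_H$.

The filter $a_{n,h}$ and its normalizing constant are defined by
\begin{gather*}
A_{n,h}(\lambda)=\frac{n\,\psi_{j,h}(n|\lambda|/m)}{2mF_h(\lambda)},\qquad a_{n,h}(s)=\int_{-1/2}^{1/2}A_{n,h}(\lambda)\ee(s\lambda)\,d\lambda,\\
s_n=\lfloor\ell_1^2\rfloor,\qquad\Gamma_n(h)=\sum_{|s|\ls s_n}a_{n,h}(s)\,\partial_h\rho_h(s).
\end{gather*}

\begin{lem}\label{filter}
Uniformly in $h\in[\frac12,1]$, the function $A_{n,h}$ is supported in $\{\ell_1^{-1}\ls|\lambda|\ls\ell_1^{-1/4}\}$, and
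\begin{gather*}
\sum_s|a_{n,h}(s)|=\OO(\ell_1^5),\qquad\sum_{|s|>s_n}|a_{n,h}(s)|=\OO(\ell_1^{-2}),\\
\sup_s|\partial_ha_{n,h}(s)|=\OO(\ell_1^3).
\end{gather*}
Moreover, $\sum_{|s|\ls s_n}a_{n,H}(s)\rho_H(s)=\OO(\ell_1^{-2})$ and $\Gamma_n(H)\to2J$.
\end{lem}

\begin{proof}
The function $\psi_{j,h}$ is supported in $[1/\ln j,\ln j]$. Up to constants, $m/n$ lies between $(\ell_2/\ell_1)^{1/2}$ and $(\ell_2/\ell_1)^{1/3}$. This gives the support of $A_{n,h}$.

For every $p\gs0$ we have $(x\partial_x)^p\psi_{j,h}=\OO(u)$ and $(\lambda\partial_\lambda)^p(1/F_h)=\OO(\lambda^{-2})$. Hence $\partial_\lambda^pA_{n,h}=\OO(\ell_1^{p+3})$ and $a_{n,h}(s)=\OO(\ell_1^{p+3}(1+|s|)^{-p})$. The choices $p=0$ and $p=7$ give the first two bounds. The third holds because $\partial_h\ln m$, $\partial_h\ln F_h$ and $\partial_h\psi_{j,h}$ are $\OO(\ell_2)$ on the relevant supports.

By Parseval's identity, $\sum_sa_{n,H}(s)\rho_H(s)=\int\psi_{j,H}=0$, and
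\[
\sum_sa_{n,H}(s)\,\partial_H\rho_H(s)=\int_0^\infty\psi_{j,H}(x)\,(\partial_H\ln F_H)(mx/n)\,dx.
\]
Since $\partial_H\ln F_H(\lambda)=\mathrm{const}-2\ln\lambda+\OO(\lambda)$, the last integral equals $-2\int\psi_{j,H}\ln x+o(1)$ and tends to $2J$. In both sums the terms with $|s|>s_n$ contribute $\OO(\ell_1^{-2})$.
\end{proof}

\section{The rate of convergence of weighted second-order covariations}

We begin with fBm. The weights produced by equation \eqref{sde} are random, so we need a bound that is uniform over a class of weights. Fix $\gamma\in(\frac12,1)$. Let $\mathcal K_n$ be the set of real functions $W$ on $[0,1]$ with
\[
W(0)=W(1)=0,\qquad\int_0^1W^2\ls1,\qquad\|W\|_\gamma\ls u^7.
\]
Put $d_i=(4-4^H)^{-1/2}n^H\Delta_iB^H$ and
\[
T_n(W,s)=\frac1n\sum_{s_n<i<n-s_n}W(i/n)\big(d_id_{i+s}-\rho_H(s)\big),\qquad|s|\ls s_n.
\]

\begin{thm}\label{fbm}
Almost surely,
\begin{gather}
\max_i|d_i|=\OO(\ell_1^{1/2}),\qquad\max_{k<n}\Big|\frac1n\sum_{i=1}^k(d_i^2-1)\Big|=\OO(n^{-1/2}\ell_1),\label{A}\\
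\sup_{W\in\mathcal K_n}\max_{|s|\ls s_n}|T_n(W,s)|=\OO(n^{-1/2}\ell_1),\label{B}\\
\limsup_{n\to\infty}\ \delta_n^{-1}\sup_{W\in\mathcal K_n}\Big|\sum_{|s|\ls s_n}a_{n,H}(s)T_n(W,s)\Big|\ls2J.\label{C}
\end{gather}
\end{thm}

\begin{proof}
The suprema are lower semicontinuous functions of the path, so the assertions describe a Borel subset of $C[0,1]$. By Lemma \ref{equiv} we may replace $B^H$ by the process \eqref{Y} with $L=2$ and $e^\tau=c_H4^H$. We take $h=H$ and omit this index.

\emph{Step 1: rough bounds.} Let $M=2n$, $\tilde z_k=y_k/(\E|y_k|^2)^{1/2}$ and $\tilde z_0=0$. By \eqref{alias}, the sequence $d_i$ extends periodically as
\begin{equation}\label{dft}
d_i=-M^{-1/2}\sum_{k\bmod M}F(k/M)^{1/2}\,\tilde z_k\,\ee(ki/M).
\end{equation}
Its covariance matrix has the bounded eigenvalues $F(k/M)$. Since $F$ is Lipschitz, $\E d_id_{i+s}=\rho(s)+\OO((1+|s|)/n)$. The first bound in \eqref{A} follows from the Gaussian tail estimate.

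Extend $W\in\mathcal K_n$ by zero to $[1,2]$, and then with period $2$. For any $2$-periodic $W$ put
\begin{gather*}
T_n^\circ(W,s)=\frac1n\sum_{i\bmod M}W(i/n)(d_id_{i+s}-\E d_id_{i+s}),\\
Z_n(W)=\sum_{s\in\mathbb Z}a_n(s)T_n^\circ(W,s).
\end{gather*}
Consider the forms $n^{-1}\sum_{i=1}^k(d_i^2-\E d_i^2)$, $k<n$, and the forms $T_n^\circ(W,s)$ with $W=\cos\pi lt$ or $\sin\pi lt$, $l,s\in\mathbb Z$. Only $\OO(n^2)$ of them are distinct. Each has variance and operator norm $\OO(1/n)$. By \eqref{tail} with $x=4\ell_1$ and the Borel--Cantelli lemma, their maximum modulus is a.s. $\OO((\ell_1/n)^{1/2})$. This completes \eqref{A} and shows that, simultaneously for all $\gamma$-H\"older $W$,
\begin{equation}\label{crude}
\sup_s|T_n^\circ(W,s)|\ls\OO\big((\ell_1/n)^{1/2}\big)\sum_l|\widehat W_l|.
\end{equation}
For $W\in\mathcal K_n$ and $|s|\ls s_n$ we have $T_n-T_n^\circ=\OO(\ell_1^C/n)$. So \eqref{bern} and \eqref{crude} give \eqref{B}. By Lemma \ref{filter}, the sum in \eqref{C} equals $Z_n(W)+o(n^{-1/2})$ uniformly on $\mathcal K_n$. It remains to bound $Z_n(W)$.

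\emph{Step 2: separation of the aliasing error.} Let $\beta=7/(\gamma-\frac12)$. Call a real trigonometric polynomial $W$ of period $2$ \emph{admissible} if its degree is at most $j^\beta$ and $\int_0^2W^2=2\sum|\widehat W_l|^2\ls1$. All estimates in this step are uniform over admissible $W$.

Put $x_k=k/(2m)$. Substituting \eqref{dft} and pairing the conjugate terms $(k,l)$ and $(-k,-l)$, we get
\[
Z_n(W)=\frac1m\operatorname{Re}\sum_{0<k<n}\sum_l\psi_j(x_k)\sqrt{\frac{F((k+l)/M)}{F(k/M)}}\ \widehat W_l\big(\tilde z_k\bar{\tilde z}_{k+l}-\mathbf 1_{l=0}\big).
\]
In the nonzero terms, $M/\ell_1\ls k\ls M\ell_1^{-1/4}$ and $|l|\ls\ell_1^{2\beta}$. Thus $0<k+l<n$, and the square root equals $1+\OO(\ell_1^C/n)$. Introduce the Hermitian matrix and the form
\[
G_{kk'}=\frac{\psi_j(x_k)+\psi_j(x_{k'})}{2m}\,\widehat W_{k'-k},\qquad S_j=\sum_{k,k'>0}G_{kk'}(z_k\bar z_{k'}-\mathbf 1_{k=k'}).
\]
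The essential point is that $S_j$ depends on $n$ only through $j$. The remainder is
\[
R_n=Z_n(W)-S_j=\sum_{k,k'}G_{kk'}(\tilde z_k\bar{\tilde z}_{k'}-z_k\bar z_{k'})+R_n'.
\]
The centred form $R_n'$ has $\OO(n\ell_1^C)$ coefficients, each of size $\OO(n^{-2}\ell_1^C)$. Hence $\E R_n'^2=\OO(n^{-3}\ell_1^C)$. Bounding the row sums of the matrices also gives
\begin{equation}\label{op}
\|S_j\|_*+\|R_n\|_*=\OO(\ell_1^C/n).
\end{equation}

The pairs $(z_k,\tilde z_k)$, $0<k<n$, are independent and circular, and $\E\tilde z_k\bar z_k=c_k:=(1+\varkappa(k/M))^{-1/2}$. By Wick's formula,
\[
\E S_j^2=\sum|G_{kk'}|^2,\qquad\E(R_n-R_n')^2=2\sum|G_{kk'}|^2(1-c_kc_{k'}).
\]
Where $G_{kk'}\ne0$, relation \eqref{kappa} gives
\[
2(1-c_kc_{k'})\ls\varkappa(k/M)+\varkappa(k'/M)=(4\zeta(\nu)+o(1))\,\eps_n^\nu x_k^\nu.
\]
For fixed $k'-k$, the sums over $k$ are Riemann sums with step $1/(2m)$ for $\int\psi_j^2$ and $\int x^\nu\psi_j^2$. Their errors, including those caused by the shift $k'-k$, are $\OO(\ell_1^C/n)$. Therefore \eqref{ids} yields
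\[
\E S_j^2\ls(1+o(1))\frac{(\nu-1)J}{\nu m},\qquad\E R_n^2\ls(1+o(1))\frac{4\zeta(\nu)\eps_n^\nu J}{\nu m}.
\]
Since $m\sim n\eps_n$, by \eqref{balance} this means that
\begin{equation}\label{two}
\begin{aligned}
(2\ln j\ \E S_j^2)^{1/2}&\ls(1+o(1))\,\frac{\nu-1}\nu\,2J\delta_n,\\
(2\ln n\ \E R_n^2)^{1/2}&\ls(1+o(1))\,\frac1\nu\,2J\delta_n.
\end{aligned}
\end{equation}

Now let $\mathcal W_j$ be deterministic sets of at most $j^{\vartheta+o(1)}$ admissible polynomials, where $\vartheta\gs0$. For $\eta>0$, apply \eqref{tail} to $S_j$ with $x=(1+\vartheta+\eta)\ln j$ and to $R_n$ with $x=(1+\eta)\ln n$. After a union bound over $\mathcal W_j$, the first probabilities are summable in $j$ and the second in $n$. The terms $2x\|\cdot\|_*$ are negligible by \eqref{op}. Using \eqref{two} and letting $\eta\downarrow0$, we obtain
\begin{equation}\label{family}
\limsup_{n\to\infty}\ \delta_n^{-1}\max_{W\in\mathcal W_{j(n)}}|Z_n(W)|\ls2J\sqrt{1+\vartheta}\qquad\text{a.s.}
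\end{equation}

\emph{Step 3: uniformity in the weight.} Let $D=\sqrt{\ln j}$. Split $W\in\mathcal K_n$ into the parts $W^{(1)}$, $W^{(2)}$, $W^{(3)}$ of its Fourier series with $|l|\ls D$, $D<|l|\ls j^\beta$ and $|l|>j^\beta$.

The function $W^{(1)}$ lies in the unit ball of a Euclidean space of dimension at most $2D+1$. This ball has a $1/u$-net with at most $(3u)^{2D+1}=j^{o(1)}$ points. The norm of the linear functional $Z_n$ on this space is at most $(1-1/u)^{-1}$ times its maximum modulus on the net. So \eqref{family} with $\vartheta=0$ gives $|Z_n(W^{(1)})|\ls(2J+o(1))\delta_n$.

Next apply \eqref{family}, with $\vartheta=\beta$, to the functions $\cos\pi lt$ and $\sin\pi lt$, $1\ls l\ls j^\beta$. Together with \eqref{bern} it gives
\[
Z_n(W^{(2)})=\OO(\delta_nu^7D^{1/2-\gamma})=o(\delta_n).
\]
Finally, \eqref{bern}, \eqref{crude} and Lemma \ref{filter} give $Z_n(W^{(3)})=\OO(n^{-1/2}\ell_1^6j^{-7})=o(\delta_n)$. All three bounds are uniform on $\mathcal K_n$, and \eqref{C} follows.
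\end{proof}

We turn to the solution of \eqref{sde}. With the kernel $\varphi_n(t)=u^2(1-u^2|t|)^+$, define for $t\in[0,1]$
\[
\widehat V_n(t)=\frac{\sum_{i=1}^{n-1}\varphi_n(t-i/n)(\Delta_iX)^2}{\sum_{i=1}^{n-1}(\Delta_iX)^2},\qquad w_n(t)=\frac{\min\{1,ut,u(1-t)\}}{\widehat V_n(t)+1/u}.
\]
The weighted empirical correlations are
\[
\widehat\rho_n(s)=\frac{\sum_{s_n<i<n-s_n}w_n(i/n)\,\Delta_iX\,\Delta_{i+s}X}{\sum_{s_n<i<n-s_n}w_n(i/n)(\Delta_iX)^2},\qquad|s|\ls s_n.
\]

\begin{thm}\label{sol}
Almost surely on $\{\mu>0\}$, these statistics are defined for all large $n$, and
\begin{gather}
\max_{|s|\ls s_n}|\widehat\rho_n(s)-\rho_H(s)|=\OO(n^{-1/2}\ell_1),\label{D}\\
\limsup_{n\to\infty}\ \delta_n^{-1}\Big|\sum_{|s|\ls s_n}a_{n,H}(s)\big(\widehat\rho_n(s)-\rho_H(s)\big)\Big|\ls\frac{2J}{\sqrt\mu}.\label{E}
\end{gather}
\end{thm}

\begin{proof}
Choose $\gamma\in(\frac12,H)$ and $\eta$ with $0<\eta<2\gamma-H-\frac12$. Almost surely $X$ is $\gamma$-H\"older, and
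\[
\max_i\big|\Delta_iX-g(X_{i/n})\Delta_iB^H\big|=\OO(n^{-2\gamma}).
\]
Both facts are consequences of the Love--Young inequality; see \cite[Lemmas 6.1 and 6.2]{ks}. With \eqref{A} they give, uniformly in $i$ and $|s|\ls s_n$,
\begin{equation}\label{lin}
\frac{n^{2H}}{4-4^H}\,\Delta_iX\,\Delta_{i+s}X=g^2(X_{i/n})\,d_id_{i+s}+\OO(n^{-1/2-\eta}).
\end{equation}

On $\{\mu>0\}$ put $V(t)=g^2(X_t)/\int_0^1g^2(X_s)\,ds$. For any $\gamma$-H\"older function $\phi$, cut $[0,1]$ into intervals of length of order $n^{-1/4}$ and replace $\phi$ by a constant on each of them. Then \eqref{A} gives
\[
\frac1n\sum_i\phi(i/n)d_i^2=\int_0^1\phi+\OO(n^{-1/8}\|\phi\|_\gamma).
\]
By \eqref{lin} it follows that, uniformly in $t$,
\begin{align*}
\widehat V_n(t)&=\int_0^1\varphi_n(t-x)V(x)\,dx+\OO(u^4n^{-1/8})\\
&=V(t)\int_0^1\varphi_n(t-x)\,dx+\OO(u^{-2\gamma}).
\end{align*}
The last integral lies in $[\frac12,1]$ and tends to $1$ for $0<t<1$. Since $2\gamma>1$, the functions $W_n=w_nV$ eventually satisfy $0\ls W_n\ls2$. They converge on $(0,1)$ to $\mathbf 1_{\{V>0\}}$.

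The Lipschitz constant of $\widehat V_n$ is at most $u^4$, so $\|W_n\|_\gamma=\OO(u^6)$. Consequently
\[
\|W_n\|_{L^2}\to\sqrt\mu,\qquad\mu_n:=\frac1n\sum_{s_n<i<n-s_n}W_n(i/n)\to\mu,
\]
and $W_n/\|W_n\|_{L^2}\in\mathcal K_n$ for large $n$. From \eqref{lin} and \eqref{B} we now get, uniformly in $|s|\ls s_n$,
\[
\widehat\rho_n(s)-\rho_H(s)=\frac{T_n(W_n,s)-\rho_H(s)T_n(W_n,0)}{\mu_n}+\OO(n^{-1/2-\eta}).
\]
This proves \eqref{D}. Multiply by $a_{n,H}(s)$ and sum over $s$. By Lemma \ref{filter} and \eqref{B}, the terms containing $T_n(W_n,0)$ and the remainders contribute $o(n^{-1/2})$. By \eqref{C}, the other terms contribute at most $(2J+o(1))\delta_n\|W_n\|_{L^2}/\mu_n$ in modulus. This proves \eqref{E}.
\end{proof}

\section{The rate of convergence of the estimate of the Hurst index}

The sum $\Delta_{i-1}B^H+2\Delta_iB^H+\Delta_{i+1}B^H$ is a second difference with step $2/n$. Comparing variances gives $4^H=6+8\rho_H(1)+2\rho_H(2)$. As a preliminary estimate $\widetilde H_n$, take the point $h\in[\frac12,1]$ for which $4^h$ is nearest to $6+8\widehat\rho_n(1)+2\widehat\rho_n(2)$. The final estimate is
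\begin{equation}\label{est}
\widehat H_n=\widetilde H_n+\frac1{\Gamma_n(\widetilde H_n)}\sum_{|s|\ls s_n}a_{n,\widetilde H_n}(s)\big(\widehat\rho_n(s)-\rho_{\widetilde H_n}(s)\big).
\end{equation}
If any quantity involved is undefined, put $\widehat H_n=3/4$. The estimate is a function of $X_{i/n}$, $0\ls i\ls n$, only.

\begin{thm}\label{main}
Let $1/2<H<1$, let $f$ be Lipschitz, and let $g'$ be bounded and H\"older of order $\alpha\in(\frac1H-1,1]$. Let $X$ solve \eqref{sde}, and let $\mu$ be the proportion of time during which $g(X_t)\ne0$. Then, with $r_n(H)$ and $K(H)$ given by \eqref{rate} and \eqref{const},
\[
\limsup_{n\to\infty}\frac{|\widehat H_n-H|}{r_n(H)}\ls\frac{K(H)}{\sqrt\mu}\qquad\text{a.s. on }\{\mu>0\}.
\]
\end{thm}

\begin{proof}
Write $h=\widetilde H_n$. By \eqref{D}, $h-H=\OO(n^{-1/2}\ell_1)$. Lemma \ref{filter} then gives $\Gamma_n(h)=\Gamma_n(H)+\OO(n^{-1/2}\ell_1^C)\to2J$. With sums over $|s|\ls s_n$, the same lemma, Taylor's formula and \eqref{D} give
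\begin{align*}
\sum a_{n,h}(s)\big(\rho_H(s)-\rho_h(s)\big)&=(H-h)\Gamma_n(h)+\OO(\ell_1^C/n),\\
\sum\big(a_{n,h}(s)-a_{n,H}(s)\big)\big(\widehat\rho_n(s)-\rho_H(s)\big)&=\OO(\ell_1^C/n).
\end{align*}
Substitution into \eqref{est} yields
\[
\widehat H_n-H=\frac1{2J+o(1)}\sum a_{n,H}(s)\big(\widehat\rho_n(s)-\rho_H(s)\big)+\OO(\ell_1^C/n).
\]
Since $\delta_n=K(H)r_n(H)$, the assertion follows from \eqref{E}.
\end{proof}

\section{Optimality of the rate and of the constant}

The lower bound holds even when the statistician knows the whole equation, except for $H$ and one scale factor.

\begin{thm}\label{lower}
Let $f$ be Lipschitz. Let $g$ have no zeros and a bounded derivative that is H\"older of order $\alpha\in(0,1]$. Let $X$ solve \eqref{sde} with $\xi=x_0\in\mathbb R$ and with $\sigma g$ in place of $g$. For each $n$, let $H_n^*$ be any Borel function of $(X_{i/n})_{0\ls i\ls n}$. Then, for Lebesgue almost every $(H,\sigma)\in(\frac1{1+\alpha},1)\times(0,\infty)$,
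\[
\limsup_{n\to\infty}\frac{|H_n^*-H|}{r_n(H)}\gs K(H)\qquad\text{a.s.}
\]
The same holds if $n$ is restricted to the multiples of a fixed positive integer $q_0$. For the estimate \eqref{est} the inequality is an equality.
\end{thm}

We shall approximate $P_\theta$ by a mixture of laws, each of which imitates a wrong Hurst index on one partition.

Fix a rational $L>1$, a number $c\in(0,1)$, and a positive integer $q$ such that $Lq$ is an integer. In this section $N\to\infty$, $\ell_1=\ln N$ and $\ell_2=\ln\ln N$, and $j$ labels a new family of blocks. For $1\ls j\ls\ell_1/\ell_2^2$ put $n_j=N\ell_1^{2j}$. Let $\mathcal I_j$ be the set of multiples of $q$ in $[n_j,(1+1/\ell_1)n_j]$. The symbol $\Av$ denotes the average over $n\in\mathcal I_j$, followed by the average over $j$. These sets do not depend on $\theta$.

For $\theta=(H,\tau)$ define
\begin{gather*}
m_j=Ln_j\eps_N,\qquad\delta_j^*=c\,\bigg(\frac{\nu\,\ell_2}{2(\nu-1)Jm_j}\bigg)^{1/2},\\
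\theta_j^\pm=\big(H\pm\delta_j^*,\ \tau\pm2\delta_j^*(b+\ln m_j)\big).
\end{gather*}
Uniformly in $j$ and $n\in\mathcal I_j$, we have $\ln n\sim\ln|\mathcal I_j|\sim\ell_1$. Hence, by \eqref{balance},
\begin{equation}\label{size}
\delta_j^*\sim cL^{-1/2}K(H)r_n(H).
\end{equation}

\begin{prop}\label{mimic}
For each $\theta\in\Theta$ and each sign, there are probability measures $Q_n$ on $C[0,1]$, $n\in\bigcup_j\mathcal I_j$, with the following properties as $N\to\infty$.

(i) The total variation distance between the laws of the values at $i/n$, $0\ls i\ls n$, under $Q_n$ and under $P_{\theta_j^\pm}$ tends to zero, uniformly in $j$ and $n\in\mathcal I_j$.

(ii) $\Av Q_n\to P_\theta$ in total variation.
\end{prop}

\begin{proof}
\emph{Construction.} Fix $j$ and $n\in\mathcal I_j$. Write $M=Ln$, $m=m_j$, $\delta=\pm\delta_j^*$ and $x_k=|k|/m$. Note that $M/m\sim1/\eps_N=\OO(\ell_1^{1/2})$ and $\delta^2m=\OO(\ell_2)$.

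Passing from $\theta$ to $\theta_j^\pm$ multiplies the variance of the $k$th coefficient in \eqref{Y} by
\[
1+t_k=\exp\big(2\delta(b-\ln x_k)\big).
\]
Keep the factor $e^{\tau/2}$ in \eqref{alias} fixed. For $1\ls k\ls M/2$, the change of parameter then turns $k^\nu\E|y_k|^2$ into
\begin{equation}\label{target}
1+\varkappa(k/M)+t_k+t_k',\qquad t_k'=k^\nu\sum_{p\ne0}|k+pM|^{-\nu}t_{k+pM}.
\end{equation}
For $p\ne0$ we have $|t_{k+pM}|\ls C|\delta|(\ell_2+\ln|p|)|p|^{2|\delta|}$. Therefore $t_k'=\OO(|\delta|\ell_2(k/M)^\nu)$.

We reproduce \eqref{target} in two ways at once: by rescaling $z_k$, and by correlating it with its aliases. Put
\[
v_k=2\delta\psi(x_k)\quad\text{if }m/\ell_1<k<Ln_j/2,\qquad v_k=0\quad\text{otherwise}.
\]
Let $\mathcal D_j$ be the map that multiplies $z_k$ and $z_{-k}$ by $\sqrt{1+v_k}$ for each $k\gs1$. It does not depend on $n\in\mathcal I_j$. For $m/\ell_1<k<M/2$ put
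\[
\varkappa_k=k^\nu\sum_{0<|p|\ls\ell_2}|k+pM|^{-\nu},\qquad\varrho_k=\frac{t_k+t_k'-v_k}{2\sqrt{(1+v_k)\varkappa_k}}.
\]

Let $\Pi$ be the original law of $(z_k)$. Define $\Pi_n$ by changing it as follows. For each $k$ with $m/\ell_1<k<M/2$, the vector $(z_{k+pM})_{|p|\ls\ell_2}$ is circular Gaussian with unit variances and
\[
\E z_k\bar z_{k+pM}=\varrho_k\,\varkappa_k^{-1/2}\,k^{\nu/2}|k+pM|^{-\nu/2},\qquad0<|p|\ls\ell_2.
\]
The other covariances within the vector are zero. The absolute values of all the indices involved are distinct. The vectors are independent of each other and of the remaining coefficients, and $z_{-k}=\bar z_k$ as before.

The covariance matrix of such a vector has eigenvalues $1\pm\varrho_k$ and $1$. We show below that $\max|\varrho_k|\to0$, so $\Pi_n$ is well defined. Let $Q_n$ be the law of \eqref{Y}, with parameter $\theta$, when the coefficients have the image law $\mathcal D_j\Pi_n$.

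\emph{Size of the perturbations.} The functions $\psi^2$ and $x^\nu\psi^2$ are continuous, integrable, and monotone near $0$ and $\infty$. Their Riemann sums therefore converge. By \eqref{ids},
\begin{equation}\label{cost1}
\frac12\sum_kv_k^2\ls(1+o(1))\,2\delta^2m\,\frac{(\nu-1)J}\nu=(c^2+o(1))\,\ell_2.
\end{equation}
For $m/\ell_1<k<M/2$ we have $t_k=2\delta(1+x_k^\nu)\psi(x_k)+\OO(\delta^2\ell_2^2)$ and $(k/M)^\nu\gs\ell_1^{-6}$. Hence
\[
t_k+t_k'-v_k=2\delta x_k^\nu\psi(x_k)+\OO\big(|\delta|\ell_2(k/M)^\nu\big).
\]
This includes the indices $k\gs Ln_j/2$, because for them $k/M\gs1/4$ and $\psi(x_k)=\OO(\ell_2)$. Pairing $p$ with $-p$ and using convexity, we also have
\[
\varkappa_k\gs(2\zeta(\nu)-o(1))(k/M)^\nu=(2\zeta(\nu)-o(1))\,\eps_N^\nu x_k^\nu.
\]
The contributions of the remainder terms to $\varrho_k$ thus have sum of squares $\OO(\delta^2\ell_2^2M)=\OO(\ell_2^3/\eps_N)=o(\ell_1)$. Minkowski's inequality, \eqref{ids} and \eqref{balance} now give
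\begin{equation}\label{cost2}
\sum_k\varrho_k^2\ls(1+o(1))\frac{\delta^2mJ}{2\nu\zeta(\nu)\eps_N^\nu}+o(\ell_1)=(c^2+o(1))\,\ell_1.
\end{equation}
The same formulas show that $\max|v_k|+\max|\varrho_k|=\OO(N^{-1/2}\ell_1^C)$. All these estimates are uniform in $j$ and $n$.

\emph{Proof of (i).} Under both laws, the variables $y_k$, $1\ls k\ls M/2$, are independent, centred and Gaussian. They are circular for $k<M/2$, and they determine the sample. For $m/\ell_1<k<M/2$, the value of $k^\nu\E|y_k|^2$ under $Q_n$ is
\[
1+v_k+\varkappa(k/M)+2\varrho_k\sqrt{(1+v_k)\varkappa_k},
\]
which is exactly \eqref{target}.

For $k\ls m/\ell_1$ and for $k=M/2$, this value is $1+\varkappa(k/M)$. The ratio of the two variances is then $1+\OO(|\delta|(\ell_2+|\ln x_k|))=1+o(1)$. The Kullback--Leibler divergence is bounded by a constant times the sum of the squared deviations of these ratios from $1$. This sum is $\OO(\delta^2\ell_2^2m/\ell_1)=\OO(\ell_2^3/\ell_1)$. Pinsker's inequality gives (i).

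\emph{Proof of (ii).} Use the real coordinates $\sqrt2\operatorname{Re}z_k$, $\sqrt2\operatorname{Im}z_k$, $k\gs1$. Only finitely many of them are perturbed. Let $I+G_n$ be the covariance of $\Pi_n$. The eigenvalues of $G_n$ are the numbers $\pm\varrho_k$, each taken twice, and zeros. So $\frac14\tr G_n^2=\sum\varrho_k^2$.

A fixed unitary change of basis turns $I+G_n$ into $(\E z_k\bar z_{k'})_{k,k'\ne0}$. In that basis $G_n$ is supported on the diagonals $k-k'=pLn$, $0<|p|\ls\ell_2$. For $n<n'$ in $\mathcal I_j$ these supports are disjoint. Indeed, $pn=p'n'$ would force $n'/n\gs1+1/\ell_2$, whereas $n'/n\ls1+1/\ell_1$. Hence $\tr G_nG_{n'}=0$.

By \eqref{cost2} and Lemma \ref{mix}, the average of $\Pi_n$ over $\mathcal I_j$ is within $o(1)$ of $\Pi$ in total variation, uniformly in $j$. Therefore the average of $\mathcal D_j\Pi_n$ over $\mathcal I_j$ is within $o(1)$ of $\mathcal D_j\Pi$.

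The covariance of $\mathcal D_j\Pi$ is $I+G_j'$, where $G_j'$ is diagonal and $\frac14\tr G_j'^2=\frac12\sum v_k^2$. These matrices have disjoint supports, because $m_j/\ell_1>Ln_{j-1}$. The logarithm of their number is asymptotic to $\ell_2$. By \eqref{cost1} and a second use of Lemma \ref{mix}, the average of $\mathcal D_j\Pi$ over $j$ tends to $\Pi$. This proves (ii).
\end{proof}

\medskip
\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Reduction to the periodic model.} The function $\Phi(x)=\int_{x_0}^xdy/g(y)$ is a $C^2$ bijection of $\mathbb R$. By the chain rule, $Z=\Phi(X)$ satisfies
\[
Z_t=\int_0^t\tilde f(Z_s)\,ds+\sigma B^H_t,
\]
where $\tilde f=(f/g)\circ\Phi^{-1}$ is locally Lipschitz. For a bounded Lipschitz drift, the law of the solution of such an equation is equivalent to that of $\sigma B^H$. This is the Girsanov theorem for fBm, as applied in \cite{no}. Truncate $\tilde f$ outside $[-R,R]$ and let $R\to\infty$. It follows that the law of $Z$ is absolutely continuous with respect to that of $\sigma B^H$.

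The samples of $X$ and $Z$ determine each other, and $\Phi$ does not involve $(H,\sigma)$. We therefore regard $H_n^*$ as a function of the sample of $Z$. Fix $L$ and $c$ as above and $0<c'<cL^{-1/2}$. Let $\mathcal E_N$ be the set of $(\theta,y)\in\Theta\times C[0,1]$ such that
\[
|H_n^*(y)-H|\gs c'K(H)r_n(H)\quad\text{for some multiple $n\gs N$ of $q_0$}.
\]
Put $\mathcal E=\bigcap_N\mathcal E_N$ and $\mathfrak m(d\theta,dy)=d\theta\,P_\theta(dy)$.

It suffices to show that $\mathfrak m(\mathcal E^c)=0$. Indeed, the change of parameters in Lemma \ref{equiv} is a diffeomorphism. That lemma and Fubini's theorem then give the theorem with $c'K(H)$ in place of $K(H)$. It remains to let $L\downarrow1$ and $c,c'\uparrow1$ along sequences.

\emph{The set $\mathcal E$ has full measure.} Let $U$ be a half-open rectangle with compact closure in $\Theta$. Let $\mathcal G\subset C[0,1]$ be a Borel set determined by the values at finitely many rational times. Choose $q$ to be a multiple of $q_0$ and of the denominators of $L$ and of these times. Then $\mathcal G$ is determined by the $n$th sample for every $n\in\bigcup_j\mathcal I_j$. Put
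\[
p_n^\pm(\theta)=P_\theta\big(\mathcal G\cap\{\pm(H_n^*-H)\gs0\}\big),
\]
so that $p_n^+(\theta)+p_n^-(\theta)\gs P_\theta(\mathcal G)$.

Fix $\theta$ and a sign. For large $N$ and $n\in\mathcal I_j$, relation \eqref{size} shows that the event $\mathcal G\cap\{\pm(H_n^*-H)\gs\delta_j^*\}$ is contained in the section $\mathcal E_N(\theta)$. The $P_{\theta_j^\pm}$-probability of this event is $p_n^\pm(\theta_j^\pm)$. Parts (ii) and (i) of Proposition \ref{mimic} give
\begin{align}
P_\theta\big(\mathcal G\cap\mathcal E_N(\theta)\big)&\gs\Av Q_n\big(\mathcal G\cap\mathcal E_N(\theta)\big)-o(1)\nonumber\\
&\gs\Av p_n^\pm(\theta_j^\pm)-o(1).\label{key}
\end{align}

The maps $\theta\mapsto\theta_j^\pm$ differ from the identity by $\OO(N^{-1/2}\ell_1^C)$ in $C^1(\overline U)$, uniformly in $j$. Since $0\ls p_n^\pm\ls1$, a change of variables gives
\[
\int_Up_n^\pm(\theta_j^\pm)\,d\theta=\int_Up_n^\pm(\theta)\,d\theta+o(1)
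\]
uniformly in $j$ and $n$. Integrate \eqref{key} over $U$, using dominated convergence. Add the inequalities for the two signs and let $N\to\infty$. We obtain
\[
2\,\mathfrak m(\mathcal R\cap\mathcal E)\gs\mathfrak m(\mathcal R)\qquad\text{for }\mathcal R=U\times\mathcal G.
\]
Such sets form a semiring that generates the Borel $\sigma$-field, and both sides are $\sigma$-finite measures on this semiring. By Carath\'eodory's construction, the inequality extends to all Borel sets $\mathcal R$. Taking $\mathcal R=\mathcal E^c$ gives $\mathfrak m(\mathcal E^c)=0$.

Finally, $\mu=1$ because $g$ has no zeros. So Theorem \ref{main} gives equality for the estimate \eqref{est}.
\end{proof}

\begin{rem}\rm
The case $q_0=2$ of Theorem \ref{lower} covers estimates that compare the partitions into $n$ and $2n$ parts, as in \cite{km}. The exceptional null set cannot be removed, as a constant estimate shows. The unknown scale is also essential: for known $g$, the normalization in the central limit theorem improves to $\sqrt n\ln n$ \cite[Theorem 2.1]{ks}.
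\end{rem}

\begin{rem}\rm
Theorem \ref{main} concerns the estimate \eqref{est}, and not the ratio statistics of \cite{km}. Its tuning parameters vary very slowly, and we make no claim about moderate sample sizes. We also do not claim that the factor $\mu^{-1/2}$ is optimal when $\mu<1$.
\end{rem}

\end{document}
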